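\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{\Large Threshold labels maximize the univariate categorical Gini correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The categorical Gini correlation $\rho_g$ between a numerical variable $X$ and a label $Y$ lies in $[0,1]$, but it cannot reach $1$ when $X$ is continuous. In this paper, we ask how large it can be for a given distribution of $X$, and which labels attain the maximum. For real $X$ with finite mean and at most $K$ classes of unrestricted probabilities, we prove that the maximum is attained by cutting the line into intervals. If $|x-y|$ is replaced by a dissimilarity $h$ that is positive for $x\ne y$, this holds for all distributions with finite mean dissimilarity if and only if $h(x,z)\ge h(x,y)+h(y,z)$ whenever $x\le y\le z$. For $h=|x-y|^\alpha$ the condition is $\alpha\ge1$, so the Gini correlation is the boundary case. As consequences, we obtain the exact range of $\rho_g$ and a globally optimal algorithm for univariate energy clustering that takes $O(Kn)$ operations on $n$ sorted observations. We also show that, for continuous $X$ and prescribed class probabilities, the optimal classes are nested, and that in two or more dimensions they need not be linearly separable.
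\end{abstract}
\noindent{\bf Keywords:} Categorical Gini correlation; Attainable range; Energy clustering; Superadditivity.

\vskip.2cm
\noindent{\textit{MSC 2020 subject classification}: 62H20, 62H30, 60E15}

\section{Introduction}
The categorical Gini correlation of Dang et al.\ \cite{Dang2021} compares the spread of a numerical variable within classes with its overall spread. Let $X$ be a nonconstant real random variable with distribution function $F$ and finite mean. Let $Y$ take the values $1,\dots,K$ with probabilities $p_1,\dots,p_K$, and write $F_k$ for the distribution function of $X$ given $Y=k$. The correlation is
\begin{equation}\label{rho}
\rho_g(X,Y)=\frac{\sum_{k=1}^Kp_k\int_\R\{F_k(x)-F(x)\}^2\,dx}{\int_\R F(x)\{1-F(x)\}\,dx}.
\end{equation}
It is $0$ exactly under independence, and it is $1$ only if every $F_k$ is a point mass.

Hewage and Sang \cite{Hewage2024} constructed jackknife empirical likelihood intervals for $\rho_g$. In their first simulation model, two equally likely normal classes are three standard deviations apart, and yet $\rho_g$ is only $0.4556$. To interpret such a value, or an interval around it, one needs to know what any label could have achieved. This leads to our question: given $F$ and $K$, which label has the largest Gini correlation with $X$?

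One expects the best label to be obtained by thresholding $X$. For the correlation ratio, which uses squared distances, this is a theorem of Fisher \cite{Fisher1958}. It extends to $k$-medians and to Bregman clustering \cite{Nielsen2014, Gronlund2017}, because in those problems the points that prefer a given class center form an interval. For $\rho_g$, neither that argument nor an exchange of points between classes can work. Let $X$ take the values $-1,0,1$ with probabilities $0.1,0.8,0.1$. The label $\one\{X\neq0\}$ has $\rho_g=4/9$. Moving a small amount of mass to the other class lowers this value, and no label with the same class probabilities does better. The threshold label $\one\{X>0\}$ is nevertheless superior, with $\rho_g=41/81$. A proof must therefore make a global comparison in which the class probabilities change.

For an empirical distribution, our problem is the energy, or $k$-groups, clustering problem of Li and Rizzo \cite{Li2017}, who treat it by local search. Fran\c{c}a, Rizzo and Vogelstein \cite{Franca2021} relate it to kernel $k$-means. For two classes on the line they search over the cuts of the sorted sample, and they describe the output as a local solution. In combinatorial optimization, Boros and Hammer \cite{Boros1989} studied sums of within-class distances that are not divided by the class size, and obtained nested optimal partitions. Boros and Hwang \cite{Boros1996} developed nestedness for partitions with prescribed sizes. Pferschy, Rudolf and Woeginger \cite{Pferschy1994} solved the case of two classes of equal size for Monge dissimilarities. To our knowledge, it has not been shown that intervals are optimal for (\ref{rho}), and the dissimilarities for which they are optimal have not been characterized.

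In this paper, we settle both points. Intervals are always optimal if and only if the dissimilarity is superadditive along the line. The main tool is a random cut point that is at least as good as a given two-class label for all superadditive dissimilarities at once.

Section \ref{sec:main} states the results. Section \ref{sec:examples} evaluates the maximal correlation for some standard distributions and for three models from \cite{Hewage2024}. Section \ref{sec:conclusion} concludes with open questions. The proofs of the results in Section \ref{sec:main} are in the Appendix.

\section{Optimal labels for the categorical Gini correlation}\label{sec:main}

\subsection{Categorical Gini correlation}
Let $h$ be a dissimilarity. Define the overall and within-class mean differences by
\[
\Delta=\iint h\,dF\,dF,\qquad \Delta_k=\iint h\,dF_k\,dF_k,
\]
and put
\begin{equation}\label{W}
W(Y)=\frac12\sum_{k=1}^Kp_k\Delta_k,\qquad \rho_h(X,Y)=1-\frac{2W(Y)}{\Delta}.
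\end{equation}
Classes of probability zero are discarded. The choice $h(x,y)=|x-y|$ gives $\rho_h=\rho_g$ \cite{Dang2021}. Powers $|x-y|^\alpha$ are also considered in \cite{Dang2021}, and kernel distances in \cite{Zhang2021}. For fixed $F$, maximizing $\rho_h$ is the same as minimizing $W$.

\begin{definition}
A $K$-label is a random variable $Y$ with at most $K$ values, jointly distributed with $X$. It need not be a function of $X$. It is a threshold label if its class distributions $F_k$ are concentrated on pairwise disjoint intervals.
\end{definition}

Let $Q$ be the quantile function of $F$. Only the joint distribution of $(X,Y)$ matters, so we may assume that $X=Q(U)$ with $U$ uniform on $(0,1)$. For $0<s<1$ we write $Y_s=\one\{U>s\}$. This is a threshold label unless the cut at $s$ divides an atom of $F$.

\subsection{Optimality of threshold labels}
We use the following conditions.
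\begin{description}
\item \textbf{C}1. $h:\R^2\to[0,\infty)$ is Borel and symmetric, and $h(x,y)=0$ if and only if $x=y$;
\item \textbf{C}2. $0<\Delta<\infty$;
\item \textbf{C}3. $h$ is superadditive: $h(x,z)\ge h(x,y)+h(y,z)$ whenever $x\le y\le z$.
\end{description}
We do not assume that $h$ is continuous, translation invariant or of negative type.

\begin{theorem}\label{thm:main}
Under \textbf{C}1, the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \textbf{C}3 holds.
\item[(b)] For every $F$ satisfying \textbf{C}2 and every $K\ge2$, some threshold label maximizes $\rho_h(X,Y)$ over all $K$-labels.
\item[(c)] For every $F$ supported on three points, some threshold label maximizes $\rho_h(X,Y)$ over all $2$-labels.
\end{itemize}
Moreover, if \textbf{C}1--\textbf{C}3 hold and the support of $F$ has at least $K$ points, then every maximizer is a threshold label with exactly $K$ classes.
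\end{theorem}

The power $|x-y|^\alpha$, $\alpha>0$, satisfies \textbf{C}3 exactly when $\alpha\ge1$. The case $\alpha=2$ is Fisher's theorem, and $\alpha=1$ answers our question. A bounded function of $|x-y|$ that satisfies \textbf{C}1 cannot satisfy \textbf{C}3, so statement (b) is false for the Gaussian and Laplacian kernel distances. If $h$ is a metric, \textbf{C}3 and the triangle inequality make $h$ additive along the line. Thus the only metrics with property (b) are $|\psi(x)-\psi(y)|$ with $\psi$ strictly increasing, and for these $\rho_h(X,Y)=\rho_g(\psi(X),Y)$.

Theorem \ref{thm:main} rests on the following comparison, in which the cut point does not depend on $h$.

\begin{theorem}\label{thm:cut}
Let $Y$ have two classes. There is a random variable $S$ with values in $(0,1)$, whose distribution depends only on that of $(U,Y)$, such that
\[
\rho_h(X,Y)\le\int_0^1\rho_h(X,Y_s)\,P(S\in ds)
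\]
for every $h$ satisfying \textbf{C}1--\textbf{C}3.
\end{theorem}

We can now give the attainable range of the Gini correlation.

\begin{corollary}\label{cor:range}
Let $X$ be real and nonconstant, with finite mean. The values of $\rho_g(X,Y)$ over all $K$-labels form the interval $[0,\rho_K^*(F)]$, where
\begin{equation}\label{ceiling}
\rho^*_K(F)=1-\frac{2}{\Delta}\,\min_{0=s_0\le\dots\le s_K=1}\ \sum_{k:\,s_k>s_{k-1}}\int_{s_{k-1}}^{s_k}\frac{2u-s_{k-1}-s_k}{s_k-s_{k-1}}\,Q(u)\,du.
\end{equation}
\end{corollary}

Next, consider a sample of size $n$. The $V$-statistic estimator of \cite{Dang2021} is (\ref{W}) evaluated at the empirical distribution, so Theorem \ref{thm:main} applies to it. In particular, the two-class search of \cite{Franca2021} always finds a global optimum. For general $K$, let $c(i,j)$ be the contribution to $W$ of the class $\{X_{(i+1)},\dots,X_{(j)}\}$ of order statistics, with $c(i,i)=0$. For $h=|x-y|$,
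\begin{equation}\label{block}
c(i,j)=\frac{1}{n(j-i)}\sum_{r=i+1}^j(2r-i-j-1)X_{(r)}.
\end{equation}
Define
\begin{equation}\label{dp}
V_1(j)=c(0,j),\qquad V_k(j)=\min_{0\le i\le j}\{V_{k-1}(i)+c(i,j)\}.
\end{equation}

\begin{theorem}\label{thm:alg}
Assume \textbf{C}1 and \textbf{C}3, and let $2\le K\le n$. The minimum of $W$ over all partitions of the sample into at most $K$ classes is $V_K(n)$. An optimal partition can be found with $O(n^2)$ arithmetic operations and evaluations of $h$. For $h=|x-y|$, it can be found with $O(Kn)$ operations after sorting.
\end{theorem}

The recursion and its acceleration by matrix searching are standard for one-dimensional $k$-means \cite{Wu1991, Gronlund2017}. Our contribution is to prove that both are valid for the criterion (\ref{W}).

\subsection{Prescribed class probabilities and higher dimensions}
When the class probabilities are fixed, a small class may do best by occupying both sides of a larger one. The next result describes the maximizers for $\rho_g$. It is a nestedness theorem of the kind studied in \cite{Boros1989, Boros1996}, with the order of nesting determined by the class probabilities.

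\begin{theorem}\label{thm:fixed}
Let $F$ be continuous with finite mean, and fix $p_1\ge\dots\ge p_K>0$ with sum one. The maximum of $\rho_g(X,Y)$ over labels with these class probabilities is attained. For every maximizer there are intervals $J_1,\dots,J_K$ such that
\[
Y=\min\{k: X\in J_k\}\quad\text{almost surely}.
\]
If all $p_k$ equal $1/K$, every maximizer cuts $X$ at the quantiles of orders $1/K,\dots,(K-1)/K$.
\end{theorem}

Definition (\ref{W}) also makes sense in $\R^d$. For $h=\|x-y\|^2$ it gives the $k$-means criterion, whose optimal classes are separated by hyperplanes in every dimension. No smaller exponent has this property beyond the line.

\begin{theorem}\label{thm:dim}
Let $h(x,y)=\|x-y\|^\alpha$ on $\R^d$, where $0<\alpha<2$. The following holds if and only if $d=1$ and $\alpha\ge1$: for every nondegenerate $F$ with finite support, some maximizer of $\rho_h$ over all $2$-labels has classes whose supports have disjoint convex hulls.
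\end{theorem}

\section{Examples}\label{sec:examples}
Throughout this section $h=|x-y|$.

\medskip\noindent\textbf{Uniform distribution.} On $[0,1]$ we have $\Delta=1/3$, and a class that is an interval of probability $p_k$ has $\Delta_k=p_k/3$. Hence
\[
\rho_K^*=1-\min\sum_kp_k^2=1-\frac1K.
\]

\medskip\noindent\textbf{Two balanced classes.} Let $F$ be continuous with median $m$. For the median cut, the mean distance between the two classes is $2\E|X-m|$, so $\Delta=W+\E|X-m|$. By Theorem \ref{thm:fixed}, every label with $p_1=p_2=1/2$ satisfies the sharp bound
\begin{equation}\label{median}
\rho_g(X,Y)\le\frac{2\E|X-m|}{\Delta}-1.
\end{equation}
Table \ref{tab} evaluates (\ref{median}) for the three balanced univariate two-class models of \cite{Hewage2024}. The value $0.4556$ mentioned in the Introduction is $90\%$ of what a balanced label can achieve for that distribution of $X$.

\begin{table}[ht]
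\centering
\caption{Gini correlations of the mixture labels and the sharp bound (\ref{median}).}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline\hline
Distribution & $\rho_g$ & Bound & Ratio\\ \hline
$\frac12\mathcal N(0,1)+\frac12\mathcal N(3,1)$ & 0.4556 & 0.5039 & 0.90\\
$\frac12\mathcal N(0,1)+\frac12\mathcal N(0,3^2)$ & 0.0557 & 0.3354 & 0.17\\
$\frac12\exp(1)+\frac12\exp(4)$ & 0.1525 & 0.3306 & 0.46\\
\hline\hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Normal distribution.} We show that $\rho_2^*=\sqrt2-1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\tau=\log(\Phi/\bar\Phi)$. For the cut at $x_0$, the numerator of (\ref{rho}) equals
\[
\int e^{-|\tau(x)-\tau(x_0)|}\,\Phi(x)\bar\Phi(x)\,dx .
\]
In the variable $\tau$, this is the convolution of $e^{-|\tau|}$ with the even function $\Phi^2\bar\Phi^2/\phi$. The logarithmic derivative of the latter in $x$ is $x-2\{r(x)-r(-x)\}$, where $r=\phi/\bar\Phi$. The hazard $r$ is increasing and convex \cite{Sampford1953}, so $r(x)-r(-x)\ge r'(0)x=2x/\pi$ for $x\ge0$. Both functions in the convolution therefore decrease with $|\tau|$, and the convolution is largest at $x_0=0$. By Theorem \ref{thm:main}, $\rho_2^*$ equals the right side of (\ref{median}), which is $\sqrt2-1$. Thus no binary variable has Gini correlation above $\sqrt2-1\approx0.414$ with a normal variable.

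\section{Conclusions and future work}\label{sec:conclusion}
For a real variable and free class probabilities, superadditivity is necessary and sufficient for threshold labels to be always optimal. The categorical Gini correlation meets this condition with equality. This determines its attainable range and makes univariate energy clustering exactly solvable.

Corollary \ref{cor:range} suggests reporting the ratio $\rho_g/\rho_K^*(F)$, which can reach $1$ for every nondegenerate $F$ with finite mean. Its sample version can be computed by Theorem \ref{thm:alg}. We have not studied its sampling distribution, and it would be useful to know whether the intervals of \cite{Hewage2024} extend to it when the optimal cut points are unique. For $d\ge2$, Theorem \ref{thm:dim} rules out the obvious analogue of thresholding, and a description of the optimal labels remains open.

\section{Appendix}
We write $t_+=\max(t,0)$, and $\wedge$ and $\vee$ for the minimum and the maximum. The first lemma constructs the random cut point.

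For functions $\beta,\gamma$ on $[0,1]$ and $0\le u<v\le1$, define
\begin{equation}\label{D}
D_{\beta,\gamma}(u,v)=\beta(v)(1-u)-\beta(u)(1-v)+\gamma(u)v-\gamma(v)u-(v-u).
\end{equation}

\begin{lemma}\label{lem:S}
Let $p,q>0$ with $p+q=1$. Let $a,b:[0,1]\to[0,1]$ be nondecreasing with $pa(u)+qb(u)=u$. Put $\bar a=1-a$, $\bar b=1-b$, $\beta=ab$ and $\gamma=\bar a\bar b$. Then
\begin{align}
D_{\beta,\gamma}(u,v)={}&p\{b(v)-b(u)\}\{a(u)\bar a(v)+a(v)\bar a(u)\}\nonumber\\
&+q\{a(v)-a(u)\}\{b(u)\bar b(v)+b(v)\bar b(u)\}\ \ge\ 0.\label{identity}
\end{align}
Moreover, there is a random variable $S$ with values in $(0,1)$ such that
\begin{equation}\label{dom}
\E\frac{(u-S)_+}{1-S}\le\beta(u),\qquad \E\frac{(S-u)_+}{S}\le\gamma(u),\qquad 0\le u\le1.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:S}}

The functions $a$ and $b$ are Lipschitz, vanish at $0$ and equal $1$ at $1$. Abbreviate their values at $u$ by $a,b$ and their values at $v$ by $a',b'$. With the values of $\beta$ and $\gamma$ held fixed, (\ref{D}) is affine in $(u,v)=p(a,a')+q(b,b')$. Substituting $(a,a')$ for $(u,v)$ gives
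\[
a'b'(1-a)-ab(1-a')+(1-a)(1-b)a'-(1-a')(1-b')a-(a'-a)=(b'-b)(a+a'-2aa').
\]
The substitution of $(b,b')$ is symmetric. This proves (\ref{identity}).

For $0<m<1$, let $s_1(m)$ be the smallest maximizer of $\{m-\beta(u)\}/(1-u)$ over $[0,1)$. Let $s_2(m)$ be the largest maximizer of $\{1-m-\gamma(u)\}/u$ over $(0,1]$. Both exist, because each function is continuous and tends to $-\infty$ at the excluded endpoint.

We claim that $s_1(m)\le s_2(m)$. Otherwise $u=s_2(m)$ and $v=s_1(m)$ satisfy $0<u<v<1$. The first function is then strictly larger at $v$ than at $u$, and the second is strictly larger at $u$ than at $v$. That is,
\[
m(v-u)>\beta(v)(1-u)-\beta(u)(1-v),\qquad (1-m)(v-u)>\gamma(u)v-\gamma(v)u.
\]
Adding these inequalities gives $D_{\beta,\gamma}(u,v)<0$, which contradicts (\ref{identity}).

Next, the function
\[
\lambda(m)=\max_{0\le u<1}\frac{m-\beta(u)}{1-u},\qquad 0\le m<1,
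\]
is a finite supremum of affine functions, so it is convex and continuous. It satisfies $\lambda(0)=0$ and has the subgradient $1/\{1-s_1(m)\}$ at $m>0$. Hence $s_1$ is nondecreasing and $\lambda(m)=\int_0^m\{1-s_1(t)\}^{-1}dt$. For every $u<1$ and $m<1$, it follows that
\[
\int_0^m\frac{u-s_1(t)}{1-s_1(t)}\,dt=m-(1-u)\lambda(m)\le\beta(u).
\]
The integrand is nonincreasing in $t$. Taking the supremum over $m$ therefore gives the first of the two bounds
\[
\int_0^1\frac{(u-s_1(t))_+}{1-s_1(t)}\,dt\le\beta(u),\qquad \int_0^1\frac{(s_2(t)-u)_+}{s_2(t)}\,dt\le\gamma(u).
\]
The first bound is trivial at $u=1$, and the second follows by the reflection $(u,m)\mapsto(1-u,1-m)$.

Finally, let $T$ be uniform on $(0,1)$ and put $S=\{s_1(T)+s_2(T)\}/2$. Then $0<S<1$ and $s_1(T)\le S\le s_2(T)$. Since $(u-s)_+/(1-s)$ is nonincreasing in $s$ and $(s-u)_+/s$ is nondecreasing in $s$, we obtain (\ref{dom}).\done

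\noindent\textbf{Proof of Theorem \ref{thm:cut}}

Let $p,q$ be the class probabilities, and let $a,b$ be the distribution functions of $U$ in the two classes. Then $pa(u)+qb(u)=u$. Take $S$ from Lemma \ref{lem:S}. For $u,v\in(0,1)$ define
\[
g(u,v)=h\{Q(u),Q(v)\}\,\one\{u<v\},\qquad L(v)=\int_0^1g(u,v)\,du,\qquad R(u)=\int_0^1g(u,v)\,dv.
\]
By \textbf{C}3, for $u<v$,
\begin{equation}\label{mono}
L(v)\ge L(u)+u\,g(u,v),\qquad R(u)\ge R(v)+(1-v)\,g(u,v).
\end{equation}
Thus $L$ is nondecreasing and $R$ is nonincreasing. Both are integrable by \textbf{C}2, and hence finite on $(0,1)$. The definition of $W$ gives
\begin{equation}\label{Ws}
W(Y_s)=\frac1s\int_0^sL(v)\,dv+\frac1{1-s}\int_s^1R(u)\,du.
\end{equation}

For all $u,v,t\in(0,1)$ we have
\begin{equation}\label{split}
g(u,v)\ge g(u,v\wedge t)+g(u\vee t,v).
\end{equation}
Indeed, this is \textbf{C}3 if $u<t<v$, and it is an equality in all other cases. Let $A,A'$ have distribution function $a$ and $B,B'$ have distribution function $b$, all four independent. Apply (\ref{split}) with $(u,v,t)=(A',A,B)$, take expectations, and interchange $A$ and $A'$ in the last term. This gives the first line below, and the second is symmetric:
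\begin{align*}
\Delta_1/2&\ge\E g(A',A\wedge B)+\E g(A\vee B,A'),\\
\Delta_2/2&\ge\E g(B',A\wedge B)+\E g(A\vee B,B').
\end{align*}
The mixture of the distributions of $A'$ and $B'$ with weights $p$ and $q$ is uniform. Averaging the two lines with these weights yields
\[
W(Y)\ge\E L(A\wedge B)+\E R(A\vee B).
\]

Let $Z$ be uniform on $(0,1)$ and independent of $S$. Put $\xi=SZ$ and $\eta=S+(1-S)Z$. The inequalities (\ref{dom}) say that
\[
P(\eta\le u)\le P(A\vee B\le u),\qquad P(\xi>u)\le P(A\wedge B>u).
\]
So $\xi$ is stochastically smaller than $A\wedge B$, and $\eta$ is stochastically larger than $A\vee B$. By the monotonicity of $L$ and $R$ and by (\ref{Ws}),
\begin{equation}\label{chain}
W(Y)\ \ge\ \E L(A\wedge B)+\E R(A\vee B)\ \ge\ \E L(\xi)+\E R(\eta)\ =\ \int_0^1W(Y_s)\,P(S\in ds).
\end{equation}
The theorem now follows from (\ref{W}).\done

The next lemma treats the case of equality in (\ref{chain}).

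\begin{lemma}\label{lem:eq}
Assume \textbf{C}1--\textbf{C}3. If $Y$ has two classes of positive probability and minimizes $W$ over all $2$-labels, then $Y$ is a threshold label.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:eq}}

We keep the notation of the preceding proof, with $\beta=ab$ and $\gamma=\bar a\bar b$. Since $W(Y)\le W(Y_s)$ for all $s$ and $W(Y)$ is finite, equality holds throughout (\ref{chain}). Hence $S$ almost surely minimizes $s\mapsto W(Y_s)$, and
\begin{equation}\label{equal}
\E L(\xi)=\E L(A\wedge B),\qquad \E R(\eta)=\E R(A\vee B).
\end{equation}
For each atom $x$ of $F$, call the open interval $(F(x-),F(x))$ a flat. Let $\mathcal G$ be the closed set obtained by removing all flats from $[0,1]$. If $0<u<s<v<1$ and $s\in\mathcal G$, then $Q(u)<Q(v)$. By \textbf{C}1 and (\ref{mono}), this implies
\begin{equation}\label{strict}
L(u)<L(v),\qquad R(u)>R(v).
\end{equation}

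\begin{enumerate}
\item \emph{No minimizer of $W(Y_s)$ lies in a flat.} On a flat $(u_0,u_1)$, the functions $L$ and $R$ take constant values $L_0$ and $R_0$. There (\ref{Ws}) reads
\[
W(Y_s)=L_0+R_0-\frac1s\int_0^{u_0}(L_0-L)-\frac1{1-s}\int_{u_1}^1(R_0-R).
\]
Both integrals are nonnegative. Since $F$ is not a point mass, $u_0>0$ or $u_1<1$, so at least one integral is positive by (\ref{strict}). Thus $W(Y_s)$ is strictly concave on the flat and has no minimum there. In particular, $S\in\mathcal G$ almost surely.

\item \emph{Both inequalities in (\ref{dom}) are equalities on $\mathcal G$.} This is clear at $0$ and $1$. Let $u\in\mathcal G\cap(0,1)$, and couple $\xi$ and $A\wedge B$ so that $\xi\le A\wedge B$. By (\ref{equal}), $L(\xi)=L(A\wedge B)$ almost surely. By (\ref{strict}), the event $\{\xi<u<A\wedge B\}$ is then null. Both variables have continuous distributions, so $P(\xi>u)=P(A\wedge B>u)$. The argument for $\eta$ is the same.

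\item \emph{The classes do not interlace.} Put $\beta_s(u)=(u-s)_+/(1-s)$ and $\gamma_s(u)=(s-u)_+/s$. Substitution in (\ref{D}) gives
\[
D_{\beta_s,\gamma_s}(u,v)=(v-s)(s-u)\Big(\frac1s+\frac1{1-s}\Big)\one\{u<s<v\}\le(v-u)\,\one\{u<s<v\}.
\]
For $u<v$ in $\mathcal G$, step 2 shows that $D_{\beta,\gamma}(u,v)=\E D_{\beta_S,\gamma_S}(u,v)$. On $[u,v]$ we have $a\bar a\le a(v)\bar a(u)$ and $b\bar b\le b(v)\bar b(u)$. Together with (\ref{identity}), this gives
\begin{equation}\label{local}
p\int_u^va\bar a\,db+q\int_u^vb\bar b\,da\ \le\ D_{\beta,\gamma}(u,v)\ \le\ (v-u)\,P(u<S<v).
\end{equation}
Given $\varepsilon>0$, partition $[0,1]$ by finitely many points of $\mathcal G$ so that each open cell is a flat or has length at most $\varepsilon$. The right side of (\ref{local}) vanishes on flats by step 1, so its sum over the cells is at most $\varepsilon$. Letting $\varepsilon\to0$, we get
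\[
\int_0^1a\bar a\,db=\int_0^1b\bar b\,da=0.
\]
\end{enumerate}

Hence $b$ is constant on the open interval $\{0<a<1\}$, and $a$ is constant on the open interval $\{0<b<1\}$. These intervals cannot meet, because $pa(u)+qb(u)=u$. They carry the two class distributions of $U$, so $Y=Y_s$ for some $s$, up to the names of the classes. By step 1, $s\in\mathcal G$. Therefore $Q(u)<Q(v)$ whenever $u<s<v$, and $Y$ is a threshold label.\done

\noindent\textbf{Proof of Theorem \ref{thm:main}}

Assume (a). We first show that $W$ has a minimizer. A $K$-label is described by the functions $\pi_k(x)=P(Y=k\mid X=x)$, which are nonnegative and sum to one. The set of such vectors is weak-$*$ sequentially compact in $L^\infty(F)^K$. On this set the functionals
\[
p_k=\int\pi_k\,dF,\qquad I_k=\iint h(x,y)\pi_k(x)\pi_k(y)\,dF(x)\,dF(y)
\]
are continuous. For $I_k$, this holds because $h$ can be approximated in $L^1(F\times F)$ by finite sums of products of functions of one variable. The nonnegative ratio $I_k/(2p_k)$, set to zero when $p_k=0$, is therefore lower semicontinuous. So $W=\sum_kI_k/(2p_k)$ attains its minimum.

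If $F$ has fewer than $K$ support points, the label $Y=X$ is a threshold label with $W=0$, and (b) holds. Suppose that $F$ has at least $K$ support points, and let $Y$ be any minimizer. We use the familiar reduction to pairs of classes; see \cite{Hwang1996}. For two classes $k$ and $l$ of positive probability, the conditional distribution of $(X,Y)$ given $Y\in\{k,l\}$ minimizes $W$ among $2$-labels for its own $X$-marginal. Otherwise relabelling within these two classes would improve $Y$. That marginal has finite mean dissimilarity. By Lemma \ref{lem:eq}, either $F_k$ and $F_l$ are concentrated on disjoint intervals, or they are the same point mass.

Suppose that $Y$ has fewer than $K$ classes, or that two classes are the same point mass. In the second case merge them, which leaves $W$ unchanged. We then have a minimizer with fewer than $K$ classes, and one of its classes is not a point mass. Splitting that class with an independent fair coin also leaves $W$ unchanged. This produces a minimizer in which two classes have the same nondegenerate distribution, contrary to the previous paragraph. Hence $Y$ has $K$ classes, and for $k\neq l$ there are disjoint intervals $J_{kl}$ and $J_{lk}$ carrying $F_k$ and $F_l$. The intervals $\bigcap_{l\ne k}J_{kl}$, $k=1,\dots,K$, show that $Y$ is a threshold label. This proves (b) and the last assertion of the theorem.

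Clearly (b) implies (c). To see that (c) implies (a), suppose that $x<y<z$ and $h(x,z)<h_1+h_2$, where $h_1=h(x,y)>0$ and $h_2=h(y,z)>0$. Give $x,y,z$ the masses
\[
\frac{\varepsilon h_2}{h_1+h_2},\qquad 1-\varepsilon,\qquad\frac{\varepsilon h_1}{h_1+h_2},
\]
and put $\kappa=h_1h_2/(h_1+h_2)$. A class made of two points with masses $m,m'$ and dissimilarity $h_0$ contributes $mm'h_0/(m+m')$ to $W$. So both threshold labels with two classes have $W=\varepsilon\kappa+O(\varepsilon^2)$, and the constant label has $W=2\varepsilon\kappa+O(\varepsilon^2)$. The label with classes $\{x,z\}$ and $\{y\}$ has
\[
W=\varepsilon\kappa\,\frac{h(x,z)}{h_1+h_2},
\]
which is smaller than all three for small $\varepsilon$. Thus (c) fails.\done

\noindent\textbf{Proof of Corollary \ref{cor:range}}

The sum in (\ref{ceiling}) is the value of $W$ for the label that cuts $U$ at $s_1,\dots,s_{K-1}$. These labels include all threshold labels, so $\rho_K^*(F)$ is the maximum by Theorem \ref{thm:main}. Take a maximizer $Y$. Keep it with probability $t$, and otherwise replace it by an independent label with the same class probabilities. This changes $F_k$ to $tF_k+(1-t)F$ and multiplies (\ref{rho}) by $t^2$. Hence every value in $[0,\rho_K^*(F)]$ occurs.\done

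\noindent\textbf{Proof of Theorem \ref{thm:alg}}

We may assume that the sample is not constant. Every partition of the sample defines a $K$-label for the empirical distribution, and every threshold label partitions the sorted sample into consecutive blocks. By Theorem \ref{thm:main}, it suffices to minimize over such blocks, which is what (\ref{dp}) does.

To bound the running time, we prove the quadrangle inequality
\begin{equation}\label{quad}
c(i,j')+c(i',j)\ge c(i,j)+c(i',j'),\qquad i<i'\le j<j'.
\end{equation}
For finitely supported signed measures, put $\langle\mu,\nu\rangle=-\frac12\iint h\,d\mu\,d\nu$. By (\ref{W}), merging two classes with masses $m,m'$ and distributions $G,G'$ changes $W$ by
\begin{equation}\label{ward}
\frac{mm'}{m+m'}\,\langle G-G',G-G'\rangle.
\end{equation}
If $x,x'\le t\le y,y'$, then \textbf{C}3 gives
\[
h(x,y')+h(x',y)\ge h(x,t)+h(x',t)+h(t,y)+h(t,y')\ge h(x,x')+h(y,y').
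\]
Averaging shows that (\ref{ward}) is nonnegative whenever $G$ lies to the left of $G'$. This proves (\ref{quad}) when $i'=j$.

For $i'<j$, let $G_1,G_2,G_3$ be the empirical distributions of the blocks with indices in $(i,i']$, $(i',j]$ and $(j,j']$. Put $\mu=G_1-G_2$ and $\nu=G_2-G_3$. We have just seen that $\langle\mu,\mu\rangle\ge0$ and $\langle\nu,\nu\rangle\ge0$. With $\Delta_{rs}=\iint h\,dG_r\,dG_s$, condition \textbf{C}3 also gives
\[
2\langle\mu,\nu\rangle=\Delta_{13}-\Delta_{12}-\Delta_{23}+\Delta_{22}\ge0.
\]
The difference between $G_1$ and the pooled distribution of the other two blocks is $\mu+\theta\nu$ for some $\theta\in(0,1)$, and $\langle\mu+\theta\nu,\mu+\theta\nu\rangle\ge\langle\mu,\mu\rangle$. The mass factor in (\ref{ward}) increases with $m'$. So merging the first block with the union of the other two costs at least as much as merging it with the second alone:
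\[
c(i,j')-c(i,i')-c(i',j')\ge c(i,j)-c(i,i')-c(i',j).
\]
This is (\ref{quad}).

Let $M(j,i)=V_{k-1}(i)+c(i,j)$ for $i\le j$, and $M(j,i)=\infty$ otherwise. By (\ref{quad}), this matrix is totally monotone: for $i<i'$ and $j<j'$, the inequality $M(j,i)>M(j,i')$ implies $M(j',i)>M(j',i')$. The leftmost row minima of a totally monotone square matrix of order $n+1$ can be found with $O(n)$ operations and evaluations of entries \cite{Aggarwal1987}. Thus (\ref{dp}) requires $O(Kn)$ evaluations of $c$, and backtracking recovers the partition. Each evaluation takes constant time once the two-dimensional partial sums of $h(X_{(r)},X_{(s)})$ are stored, at a cost of $O(n^2)$. For $h=|x-y|$, formula (\ref{block}) needs only the partial sums of $X_{(r)}$ and $rX_{(r)}$, at a cost of $O(n)$.\done

\noindent\textbf{Proof of Theorem \ref{thm:fixed}}

The constraints $\int\pi_k\,dF=p_k$ are weak-$*$ closed, so a maximizer exists as in the proof of Theorem \ref{thm:main}.

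First consider a maximizer with two classes of probabilities $p\le q$. Let $a$ and $b$ be the corresponding distribution functions of $U$, and put $H=a-b$. Then $H$ is Lipschitz, $H(0)=H(1)=0$, and $-1/q\le H'\le1/p$ almost everywhere. The numerator of (\ref{rho}) is $pq\int H\{F(x)\}^2dx$.

Let $z$ maximize $\int_0^zH$ over $[0,1]$. Then $H(z)=0$. We claim that
\begin{equation}\label{env}
|H(u)|\le\min\Big\{\frac up,\ \frac{|u-z|}q,\ \frac{1-u}p\Big\}.
\end{equation}
The first and third bounds follow from $|H'|\le1/p$. For $u>z$, the lower bound on $H'$ gives $H(u)\ge-(u-z)/q$. Suppose that $H(u)=t>(u-z)/q$. The same lower bound gives $H(v)\ge t-(v-u)/q$ for $v\ge u$. Hence $u+qt\le1$, and
\[
\int_z^{u+qt}H\ge-\frac{(u-z)^2}{2q}+\frac{qt^2}2>0,
\]
contrary to the choice of $z$. The case $u<z$ follows by applying this argument to $-H(1-u)$. This proves (\ref{env}).

The right side of (\ref{env}) is the value of $|H|$ for the label whose class of probability $q$ is $\{pz<U<pz+q\}$. Since $F$ and $H$ are continuous, optimality forces equality in (\ref{env}) everywhere. So $|H'|=1/p$ almost everywhere on $(0,pz)\cup(pz+q,1)$. If $p<q$, this means that $H'=1/p$ there. The smaller class then fills these two intervals, whose total length is $p$, and the larger class is an interval. If $p=q$, we have $|H(u)|\le2\min(u,1-u)$, with equality for the median cut. Optimality then forces $|H(1/2)|=1$, so the label is the median cut.

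Now take a maximizer with $K$ classes, and put $J_k=\{x:0<F_k(x)<1\}$. Each pair of classes is optimal for its own pooled distribution and class probabilities. By the two-class case, class $l$ has no mass in $J_k$ when $k<l$. Also $X\in J_Y$ almost surely. Hence $Y=\min\{k:X\in J_k\}$. If the class probabilities are equal, every pair of classes is separated by a cut, which gives the last assertion.\done

\noindent\textbf{Proof of Theorem \ref{thm:dim}}

For $d=1$ the statement follows from Theorem \ref{thm:main}. For $d\ge2$, it suffices to give a counterexample in the plane. Put unit masses at $y_\pm=(0,\pm1)$ and $z=(2,0)$, and masses $\varepsilon$ at $x_\pm=(2,\pm t)$. Normalizing the total mass does not affect which labels are optimal. A label with disjoint convex hulls is a partition of these five points, so we compare partitions.

When $\varepsilon=0$, the unique best partition is $\{y_+,y_-\},\{z\}$, because $\|y_+-y_-\|=2<\sqrt5=\|z-y_\pm\|$. For fixed $t$ and small $\varepsilon$, every best partition therefore groups these three points in the same way. Adding mass $\varepsilon$ at a point $x$ to class $k$ changes $W$ by
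\[
\varepsilon\Big\{\int\|x-y\|^\alpha\,dF_k(y)-\frac{\Delta_k}2\Big\}+O(\varepsilon^2).
\]
For $x=x_\pm$, the expression in braces equals $t^\alpha$ for the class $\{z\}$. For the class $\{y_+,y_-\}$ it equals
\[
\tfrac12\{4+(t-1)^2\}^{\alpha/2}+\tfrac12\{4+(t+1)^2\}^{\alpha/2}-2^{\alpha-2}=t^\alpha-2^{\alpha-2}+O(t^{\alpha-2}),\qquad t\to\infty.
\]
Since $\alpha<2$, the latter is smaller for large $t$. Fix such a $t$ and then take $\varepsilon$ small. The unique best partition is $\{y_+,y_-,x_+,x_-\},\{z\}$, and $z$ is the midpoint of $x_+$ and $x_-$. Hence no label with disjoint convex hulls is a maximizer.\done

\end{document}
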